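# Online inverse reinforcement learning for generic analytic systems without a disturbance model or a co-located observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online inverse reinforcement learning for a control-affine demonstrator with uncertain dynamics and an unmeasured disturbance. The method of Self, Abudia, and Kamalapurkar requires a second agent that experiences the same disturbance, a known linear exosystem, and uniformly full rank history stacks. All three requirements are removed here for generic analytic systems. The disturbance is a member of an infinite-dimensional class, plus an arbitrary residual with a known small bound $\varepsilon$. The class contains all bounded band-limited signals and all bounded outputs of linear exosystems. Suppose that the state is bounded, that no nonzero combination of the model features is constant, and that the features can represent a certain quadratic drift. Then, for each analytic feedback law, each member of the class, and almost every parameter vector and initial state, a least-squares estimator recovers the reward weights, up to feature approximation error and the nonuniqueness inherent in the optimality equations. Convergence is exponential if $\varepsilon=0$, and the residual adds at most $\varepsilon^{1-o(1)}$ to the ultimate error. When uncertain drift can be traded against the reward, no estimator attains $O(\varepsilon)$ uniformly over bounded subsets of the class.

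## I. Introduction

Inverse reinforcement learning (IRL) explains the behavior of an agent by finding a reward (or cost) for which that behavior is optimal [1]. When the dynamics are uncertain, a disturbance makes the task harder. A force due to the environment can be mistaken for part of the dynamics, and the resulting model error is passed on to the reward.

Self, Abudia, and Kamalapurkar [2] resolve this ambiguity with a second agent that has known dynamics and experiences exactly the same disturbance. The disturbance is generated by a known linear exosystem. Their main result [2, Theorem 3] states that the weight estimation error is uniformly ultimately bounded, provided two sequences of history stacks remain uniformly full rank.

Later work addresses limited data [3], nonunique costs for known linear systems [4], fixed-time convergence [5], and observation noise [6]. The game-theoretic method in [7] admits disturbances but measures them. In parameter estimation, the effect of an unmeasured perturbation can be made arbitrarily small if enough regressor components are independent of it [8]. As noted there, that condition fails under pure feedback, which is the situation in IRL. Generic identification of analytic systems from one experiment is established in [9] for known inputs, and a hidden polynomial force of fixed degree is recovered numerically in [10].

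The main contribution of this paper is a quantitative IRL guarantee that needs no measurement of the disturbance and no knowledge of its order, frequencies, bandwidth, or amplitude. Such disturbances are entire functions of time, whereas the response of a nonlinear system typically has singularities in complex time. The two can therefore be told apart by the decay of their Legendre coefficients.

For bounded trajectories of analytic models that satisfy Assumption 3, Theorem 3 gives the rates stated in the abstract for almost every parameter vector and initial state, with no excitation hypothesis. Theorem 4 gives a nearly matching lower bound when drift can be traded against the reward. If a second agent is available, the same estimator provides the guarantee of [2] under finite excitation and without analyticity. For linear demonstrators, some such side information is in general unavoidable.

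The inverse Bellman error is taken from [2], and integrated history stacks from [11]. Suppressing a smooth nuisance term by weighting is the idea behind partial splines [12], and annihilation of structured disturbances appears in [13]. The scaling argument in Section IV uses power-law solutions in the manner of Kovalevskaya and Yoshida [14]. Passing from one good experiment to almost all is familiar from [9]. Here that step has to be made quantitative.

Section II fixes notation and Section III states the problem. Section IV shows that the disturbance can be separated from the dynamics. Sections V and VI develop the parameter estimator and the IRL method. Section VII treats two examples, including that of [2], and Section VIII concludes.

## II. Notation

The Euclidean norm is $|\cdot|$, and $\mathcal P_k$ is the space of vector-valued polynomials of degree less than $k$. The letter $C$ denotes positive constants that may change from line to line. For small $\lambda>0$ and $L=\log(1/\lambda)$, let
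$$\omega_C(\lambda):=\lambda\exp\Big(\frac{CL\log\log L}{\log L}\Big)=\lambda^{1-o(1)}.$$

Time is divided into windows $[i-1,i]$ with weights $a_i=1/(i(i+1))$, which sum to one. Let $\mathsf L_j$ be the orthonormal Legendre polynomials on $[0,1]$. For a locally integrable signal $v$, define
$$v^i(s):=\int_{i-1}^{i-1+s}v\,dt\quad(0\le s\le1),\qquad v_{ij}:=\int_0^1v^i\,\mathsf L_j\,ds,$$
$$\|v\|_{N,\lambda}^2:=\sum_{i=1}^Na_i\sum_{j\ge0}\min\{j!,\lambda^{-2}\}|v_{ij}|^2,\qquad \|v\|_*^2:=\sum_{i\ge1}a_i\sum_{j\ge0}j!\,|v_{ij}|^2 .$$
Finally, let $\mathcal D:=\{v:\|v\|_*<\infty\}$.

## III. Problem Formulation

The demonstrator has the dynamics
$$\dot x=f_\theta(x,u)+d,\qquad f_\theta(x,u):=f^o(x,u)+\Phi(x,u)\theta,\qquad x(0)=x_0,\tag{1}$$
on an open convex set $\mathcal X\subset\mathbb R^n$ containing the origin. The functions $f^o$ and $\Phi$ are known, continuously differentiable, and affine in $u\in\mathbb R^m$. The vector $\theta\in\mathbb R^p$ is unknown, and $x$ and $u$ are measured.

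The demonstrator applies the feedback $u=u^*(x)$ that minimizes $\int_0^\infty(Q(x)+u^TRu)\,dt$ when $d=0$. Here $R=\operatorname{diag}(r_1,\dots,r_m)$ is positive definite, and $r_1=1$ fixes the scale. As in [2], optimality is expressed by the Hamilton-Jacobi-Bellman (HJB) equations
$$\nabla V^*f_\theta(x,u^*)+Q+u^{*T}Ru^*=0,\qquad g_\theta^T(\nabla V^*)^T+2Ru^*=0\tag{2}$$
on $\mathcal X$, where $V^*\in C^2$ is the value function and $g_\theta:=\nabla_uf_\theta$.

**Assumption 1.** The state remains in a compact set $\mathcal K\subset\mathcal X$. Moreover, $Q=W_Q^{*T}\sigma_Q+\epsilon_Q$ and $V^*=W_V^{*T}\sigma_V+\epsilon_V$, where $\sigma_Q,\sigma_V$ are known $C^1$ features and $\epsilon_Q,\epsilon_V$ are approximation errors.

**Assumption 2.** The disturbance is $d=\hat d+e+w$. The window integrals of $\hat d$ are known, $e\in\mathcal D$ is unknown, and $w$ is an unknown measurable signal with $|w|\le\varepsilon$ for a known $\varepsilon\in[0,1)$.

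The objective is to estimate $W^*:=[W_V^*;W_Q^*;r_2;\dots;r_m]$. The case of main interest is $\hat d=0$.

The class $\mathcal D$ contains every signal that satisfies
$$|e^{(j)}(t)|\le M\Omega^j\qquad(t\ge0,\ j\ge0)\tag{3}$$
for some $M$ and $\Omega$. Indeed, $|e_{i0}|\le M$, and Taylor's theorem gives $|e_{ij}|\le M\Omega^{j-1}/j!$ for $j\ge1$. Bounded outputs of linear exosystems satisfy (3), and so do bounded band-limited signals, by Bernstein's inequality. Since $|\mathsf L_j|\le C^{j+1}$ on bounded subsets of $\mathbb C$, every $e\in\mathcal D$ agrees on each window with an entire function.

The next assumption is used only for the genericity statements.

**Assumption 3.**

1. The functions $f^o,\Phi,\sigma_V,\sigma_Q,u^*$ are real analytic.
2. The function $x\mapsto\Phi(x,u^*(x))c$ is nonconstant for every $c\ne0$.
3. For some $c_0$, the field $\Phi c_0$ does not depend on $u$ and equals $-x_1\Lambda x+O(|x|^3)$ near the origin. Here $\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_n)$, where $\nu_1=1$ and the $\nu_i$ are positive and rationally independent.

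Condition 2 is needed because a constant term is indistinguishable from a disturbance. Condition 3 holds, for example, if the drift features include the quadratic monomials in each component. The true coefficients of these features need not have any special form.

If $\Phi c$ does not depend on $u$, then the substitution
$$(\theta,Q)\mapsto(\theta+sc,\ Q-s\nabla V^*\Phi c)\tag{4}$$
preserves (2) with the same $V^*$, $R$, and $u^*$. Accordingly, the feedback $u^*$ is held fixed whenever $\theta$ is varied below.

Such a direction $c$ is called *reward-changing* if $\nabla V^*\Phi c=W_c^T\sigma_Q\not\equiv0$ for some $W_c$, and $|\nabla V^*\Phi c|\le CQ$ on $\mathcal X$. For small $s$, (4) then gives another demonstrator. Its state cost lies between $Q/2$ and $3Q/2$, and its weights are $W_Q^*-sW_c$.

## IV. Disturbance Separation

Let $\Psi(t):=\Phi(x(t),u(t))$. The trajectory is called *separating* if $\Psi c\notin\mathcal D$ for all $c\neq0$. For a matrix signal $v$, define the nonincreasing sequence
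$$m_k(v):=\min_{|c|=1}\operatorname{dist}_{L^2(0,1)}(v^1c,\mathcal P_k).$$
This section establishes bounds of the form
$$m_k(v)\ge\exp(-Ck\log\log k)\quad\text{for all large }k.\tag{5}$$
Every $e\in\mathcal D$ satisfies $\operatorname{dist}(e^1,\mathcal P_k)\le\sqrt2\|e\|_*/\sqrt{k!}$, so (5) for $v=\Psi$ implies separation.

**Definition 1.** A matrix function $v$, real analytic near $t=0$, has *independent periods* if for each real $c\ne0$ there are a polynomial $\chi$ and a closed path $\gamma\subset\mathbb C$ based at $0$ such that $v$ continues analytically along $\gamma$ and $\int_\gamma\chi\,vc\,dt\ne0$.

The continuation need not return to the initial branch. Since $c$ ranges over a finite-dimensional space, finitely many pairs $(\gamma,\chi)$ suffice for all $c$.

**Lemma 1.** *Let $v$ be analytic on a disk containing $[0,T]$ and have independent periods, and let $S(t)=\int_0^tv$. Then $\operatorname{dist}_{L^2(0,T)}(Sc,\mathcal P_k)\ge C^{-k}|c|$ for all $k\ge1$ and all real $c$.*

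*Proof.* Let $|c|=1$, let $q\in\mathcal P_k$ be the best approximation of $Sc$, and put $\psi=Sc-q$ and $E=\|\psi\|_{L^2(0,T)}$. The $L^2$ norm of $q$ is bounded, so its Legendre expansion gives $|q|\le C^k$ on bounded subsets of $\mathbb C$.

Lift a sufficient finite family of paths to the Riemann surface of $S$. Choose a connected, relatively compact open set $U$ on that surface that contains $[0,T]$ and a compact neighborhood $Z$ of the lifted paths. Then $|\psi|\le C^k$ on $U$. Since $\int_\gamma\chi q'\,dt=0$, independence of the periods and Cauchy's estimates give
$$1\le C\max_{(\gamma,\chi)}\Big|\int_\gamma\chi\psi'\,dt\Big|\le C\sup_Z|\psi|.$$
On $[0,T]$,
$$|\psi|^2\le E^2/T+2E\|\psi'\|_{L^2(0,T)}\le C^kE.$$
By the two-constants theorem [15], there is an $a\in(0,1]$ such that a holomorphic function bounded by $M_1$ on $[0,T]$ and by $M_2\ge M_1$ on $U$ is bounded by $M_1^aM_2^{1-a}$ on $Z$. Applied to each component of $\psi$, this yields $1\le C^kE^{a/2}$. ∎

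The next lemma is a form of Cartan's classical estimate.

**Lemma 2.** *Let $U\subset\mathbb C$ be a bounded, convex, open neighborhood of $[0,1]$. There is a constant $C_U$ such that, if $F$ is holomorphic on $U$ with $|F|\le1$ and $|F(0)|\ge e^{-K}$, $K>0$, then for all $y>0$,*
$$\operatorname{meas}\{z\in[0,1]:|F(z)|<e^{-C_UKy}\}\le7e^{-y}.$$

*Proof.* The Riesz decomposition [15] gives $-\log|F|=H+\sum_lG(\cdot,z_l)$. Here $H\ge0$ is harmonic, $G$ is the Green function of $U$, and the $z_l$ are the zeros of $F$. There is a constant $C_1$ such that, for $z\in[0,1]$,
$$H(z)\le C_1H(0),\qquad G(z,\zeta)\le C_1G(0,\zeta)\big(1+\log^+|z-\zeta|^{-1}\big).$$
Harnack's inequality gives the first bound, and also the second when $\zeta$ lies outside a fixed compact convex neighborhood of $[0,1]$ in $U$. For $\zeta$ in that neighborhood, $G(0,\zeta)$ is bounded below and $G(z,\zeta)\le\log(\operatorname{diam}U/|z-\zeta|)$.

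The numbers $t_l=G(0,z_l)/K$ have sum at most one, and
$$\frac{-\log|F(z)|}{2C_1K}\le\frac12+\sum_lt_l\log^+|z-z_l|^{-1/2}.$$
Since $\int_0^1\max\{1,|z-\zeta|^{-1/2}\}\,dz\le4$, convexity of the exponential gives $\int_0^1|F|^{-1/(2C_1K)}dz\le4\sqrt e<7$. Markov's inequality completes the proof. ∎

The separation result is stated next.

**Theorem 1.** *Let $f^o,\Phi,u^*$ and a matrix function $h$ on $\mathcal X$ be real analytic. Let $d=e\in\mathcal D$, and let $\Theta\subset\mathbb R^p$ be an affine subspace, possibly a single point.*

*(a) Suppose that $v(t)=h(x(t))$ has independent periods for one pair $(\theta,x_0)\in\Theta\times\mathcal X$. Then $v$ satisfies (5) for almost every pair whose solution exists on $[0,1]$.*

*(b) Such a pair exists if Assumption 3.3 holds, $\Theta+\mathbb Rc_0=\Theta$, and $hc$ is nonconstant for every $c\ne0$.*

*Proof.* Identify $e$ with the entire extension of its first window.

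(a) Join the given pair to any other pair by a segment, parameterized by $z\in[0,1]$ with the given pair at $z=0$. By compactness and the holomorphic existence theorem, there are $T\in(0,1]$ and a set $U$ as in Lemma 2 such that
$$S(t;z)=\int_0^th(x(s;z))\,ds$$
is holomorphic and bounded for $|t|<2T$ and $z\in U$.

Project the columns of $S(\cdot;0)$ onto $\mathcal P_k^\perp\subset L^2(0,T)$. By Lemma 1 the projections are independent. Let the columns of $B_k$ be an orthonormal basis of their span, and define
$$M_k(z)=\int_0^TB_k(t)^TS(t;z)\,dt,\qquad F_k=\det M_k .$$
The matrices $M_k$ are holomorphic on $U$ and bounded uniformly in $k$. Lemma 1 gives $|F_k(0)|\ge C^{-k}$.

For real $z$, orthogonality to $\mathcal P_k$ gives $|M_k(z)c|\le\operatorname{dist}_{L^2(0,T)}(S(\cdot;z)c,\mathcal P_k)$. This distance can only increase when $[0,T]$ is replaced by $[0,1]$. Hence $|F_k(z)|\le Cm_k(v)$ whenever the solution with parameter $z$ exists on $[0,1]$.

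Apply Lemma 2 to $F_k/C$ with $K=Ck$, $k=2^j$, and $y=2\log j$. By the Borel-Cantelli lemma, almost every such $z$ satisfies $m_{2^j}(v)\ge\exp(-C2^j\log j)$ for all large $j$. Monotonicity in $k$ gives (5).

Each $m_k$ is continuous on the open set of pairs whose solution exists on $[0,1]$, so the exceptional set is Borel. It meets every ray from the given pair in a null set. By integration in polar coordinates, it is null.

(b) Filter the vectors $c$ by the order of vanishing of $(h-h(0))c$ at the origin, and choose a basis $c_1,c_2,\dots$ adapted to this filtration. Then
$$(h(x)-h(0))c_l=H_l(x)+O(|x|^{n_l+1}),$$
where the $H_l$ are linearly independent homogeneous polynomials of degrees $n_l\ge1$.

Fix $\theta_0\in\Theta$. For small $\mu>0$, take $\theta=\theta_0+\mu^{-3}c_0$ and $x_0=\mu[1;\dots;1]$. With $x=\mu\xi$ and $t=\mu^2(\tau-1)$, the closed loop becomes
$$d\xi/d\tau=-\xi_1\Lambda\xi+O(\mu),\qquad\xi(1)=[1;\dots;1],$$
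uniformly for bounded complex $\xi$ and $\tau$. The limit equation has the solution $\xi_l^0=\tau^{-\nu_l}$. For small $\mu$, the solution therefore continues once around $|\tau|=1$, and along this path
$$\mu^{-n_l}(h(x)-h(0))c_l\to H_l(\xi^0)\quad\text{uniformly as }\mu\to0.\tag{6}$$

By rational independence, distinct monomials in $\xi^0$ are distinct powers of $\tau$. A nonzero combination of the $H_l(\xi^0)$ is thus a finite sum $\sum_{\nu>0}b_\nu\tau^{-\nu}$ in which some $b_\nu\ne0$. Its integral against $\tau^j$ around the circle is
$$\sum_{\nu\notin\mathbb Z}\frac{b_\nu(e^{-2\pi\mathrm i\nu}-1)}{j+1-\nu}+2\pi\mathrm i\,b_{j+1}.$$
Suppose this vanishes for all $j\ge0$. The first term is a rational function of $j$ with distinct poles that vanishes for all large integers $j$. Hence $b_\nu=0$ for noninteger $\nu$, and then also for integer $\nu$, a contradiction.

Finitely many of these integrals therefore define an injective linear map on the span of the $H_l(\xi^0)$. By (6), injectivity persists for small $\mu$. The constant $h(0)$ has zero periods, so the claim follows. ∎

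## V. Parameter Estimation

### A. Parameter Estimator

Let $Y:=\dot x-f^o-\hat d$, so that $Y=\Psi\theta+e+w$. The history stack consists of the window integrals $(Y^i,\Psi^i)$, which are computed without differentiating $x$. At time $N$, set
$$\lambda_N:=\max\{\varepsilon,e^{-\beta N}\},\qquad\hat\theta_N\in\arg\min_\vartheta\|Y-\Psi\vartheta\|_{N,\lambda_N},\tag{7}$$
where $\beta>0$ is a gain.

This is a linear least-squares problem. Only the finitely many coefficients with $j!<\lambda_N^{-2}$ are needed individually. The others share one weight and are summed by Parseval's identity.

### B. Analysis

Let $\tilde\theta_N:=\theta-\hat\theta_N$ and $\kappa_N:=\min_{|c|=1}\|\Psi c\|_{N,\lambda_N}$.

**Theorem 2.** *Under Assumption 2,*
$$\kappa_N|\tilde\theta_N|\le\|e\|_*+\varepsilon/\lambda_N.\tag{8}$$
*If $k!\ge\lambda_N^{-2}$, then*
$$m_k(\Psi)\,|\tilde\theta_N|\le\sqrt2\,(\lambda_N\|e\|_*+\varepsilon).\tag{9}$$
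*If $\varepsilon=0$, then $\kappa_N\to\infty$ if and only if the trajectory is separating.*

*Proof.* The signal $-\Psi\tilde\theta_N$ is an orthogonal projection of $e+w$. Since $\|e\|_{N,\lambda}\le\|e\|_*$ and $\|w\|_{N,\lambda}\le\varepsilon/\lambda$, (8) follows. Keeping only the terms with $i=1$ and $j\ge k$ gives $\kappa_N\ge m_k(\Psi)/(\sqrt2\lambda_N)$, and hence (9).

If $\varepsilon=0$, then $\|\Psi c\|_{N,\lambda_N}$ increases to $\|\Psi c\|_*$. For each $K$, the compact sets $\{c:|c|=1,\ \|\Psi c\|_{N,\lambda_N}\le K\}$ are nested. They are all nonempty exactly when some unit vector satisfies $\|\Psi c\|_*\le K$. ∎

## VI. Inverse Reinforcement Learning

### A. Inverse Bellman Error

For $W=[W_V;W_Q;r_2;\dots;r_m]$, let $R_W=\operatorname{diag}(1,r_2,\dots,r_m)$. Following [2], the residual of (2) is
$$\begin{bmatrix}W_V^T\nabla\sigma_Vf_\vartheta(x,u)+W_Q^T\sigma_Q+u^TR_Wu\\ g_\vartheta^T(\nabla\sigma_V)^TW_V+2R_Wu\end{bmatrix}=:\Sigma(x,u,\vartheta)W+b(u),$$
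where $\Sigma$ is affine in $\vartheta$. Let $\bar\Delta$ be the maximum over $x\in\mathcal K$ of the norm of this residual at $u=u^*(x)$, $W=W^*$, $\vartheta=\theta$. Exact features give $\bar\Delta=0$. Define
$$\mathcal N:=\{W:\Sigma(x,u^*(x),\theta)W=0\ \text{ for all }x\in\mathcal X\}.$$
All weights in $W^*+\mathcal N$ have the same residual at every state. The HJB equations cannot distinguish them, even if $\theta$ and $u^*$ are known. The rank condition of [2] requires $\mathcal N=\{0\}$.

### B. Inverse Reinforcement Learning Formulation

Equip $L^2(0,N)$ with the weight $a_i$ on the $i$th window. Let $A_N$ be the operator $W\mapsto\Sigma(x(\cdot),u(\cdot),\theta)W$ into this space, and let $\hat A_N$ be the same operator with $\hat\theta_N$ in place of $\theta$. Obtain $\check A_N$ from $\hat A_N$ by setting to zero all singular values that do not exceed $\sqrt{\lambda_N}$. The update law is
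$$W_N:=-\check A_N^{+}\,b(u(\cdot)),\qquad\dot{\hat W}=\alpha\,(W_{\lfloor t\rfloor}-\hat W),\tag{10}$$
where $+$ denotes the pseudoinverse, $\alpha>0$ is a gain, and $W_0:=\hat W(0)$. The normal equations are polynomial in $\hat\theta_N$, so they are determined by finitely many running integrals. No purging is required.

### C. Analysis

**Definition 2.** Given $u^*$ and $e\in\mathcal D$, a pair $(\theta,x_0)$ is *regular* if the solution $x^0$ of (1) with $d=e$ exists on $[0,1]$ and has the following properties. The signal $\Psi^0:=\Phi(x^0,u^*(x^0))$ satisfies (5), and $\Sigma(x^0,u^*(x^0),\theta)W=0$ on $[0,1]$ implies $W\in\mathcal N$.

The main result follows.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and use the estimator (7), (10).*

*(a) Let $\varepsilon=0$, and let $A_N$ be injective for some $N$. Suppose either that the trajectory is separating, or that $e=0$ and the columns of $\Psi$ are linearly independent functions. Then*
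$$\limsup_{t\to\infty}|\hat W(t)-W^*|\le\bar\Delta/\underline\sigma,\qquad\underline\sigma:=\lim_N\sigma_{\min}(A_N)>0.$$

*(b) Let $\hat d=0$ and let $(\theta,x_0)$ be regular. There are constants $C,\varepsilon_0>0$, independent of $w$ and $\varepsilon$, with the following properties. If $\varepsilon=0$, then for every $0<\gamma<\min\{\alpha,\beta\}$,*
$$\operatorname{dist}(\hat W(t),W^*+\mathcal N)\le C\bar\Delta+O(e^{-\gamma t}).$$
*If $0<\varepsilon\le\varepsilon_0$, then*
$$\limsup_{t\to\infty}\operatorname{dist}(\hat W(t),W^*+\mathcal N)\le C\bar\Delta+\omega_C(\varepsilon).$$

*(c) Let Assumption 3 hold, and let $\Theta$ be $\mathbb R^p$ or any affine subspace with $\Theta+\mathbb Rc_0=\Theta$. For every $e\in\mathcal D$, almost every pair in $\Theta\times\mathcal X$ for which $x^0$ exists on $[0,1]$ is regular.*

*Proof.* By Assumption 1, $\|\hat A_N-A_N\|\le\eta_N:=C|\tilde\theta_N|$, and $\|b\|$ is bounded uniformly in $N$.

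First, a bound on $W_N$ is derived. Suppose that the nonzero singular values of $A_N$ are at least $s_0$, and that
$$\eta_N\le\sqrt{\lambda_N}<s_0/2.\tag{11}$$
By Weyl's inequality, each singular value of $\hat A_N$ is either at most $\eta_N$ or greater than $s_0/2$. The truncation removes exactly those of the first kind. Thus $\|\check A_N-A_N\|\le2\eta_N$ and $|W_N|\le2\|b\|/s_0$.

The function $\check A_N(W^*-W_N)$ is the projection of $\check A_NW^*+b$ onto the range of $\check A_N$. Its norm is therefore at most $\bar\Delta+2\eta_N|W^*|$. Consequently,
$$s_0\operatorname{dist}(W_N,W^*+\ker A_N)\le\|A_N(W^*-W_N)\|\le\bar\Delta+4\eta_N\big(|W^*|+\|b\|/s_0\big).\tag{12}$$
If $A_N$ is injective, there are no singular values of the first kind, and (12) needs only $\max\{\eta_N,\sqrt{\lambda_N}\}<s_0/2$.

For any affine subspace $\mathcal W$, variation of constants in (10) gives
$$\operatorname{dist}(\hat W(t),\mathcal W)\le e^{-\alpha t}\operatorname{dist}(\hat W(0),\mathcal W)+\int_0^t\alpha e^{-\alpha(t-s)}\operatorname{dist}(W_{\lfloor s\rfloor},\mathcal W)\,ds.\tag{13}$$

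(a) If the trajectory is separating, Theorem 2 gives $\tilde\theta_N\to0$. In the other case $\kappa_N>0$ for large $N$, and then $\tilde\theta_N=0$ by (8). The sequence $\sigma_{\min}(A_N)$ is nondecreasing, and $\lambda_N\to0$. The claim follows from (12), with $s_0=\sigma_{\min}(A_N)$, and (13).

(b) Gronwall's inequality gives $|x-x^0|\le C\varepsilon$ on $[0,1]$. Every $A_N$ vanishes on $\mathcal N$. By regularity and continuity, the first window alone bounds $A_N$ below on $\mathcal N^\perp$ by some $s_0>0$, uniformly in $N$ and in small $\varepsilon$. In particular, $\ker A_N=\mathcal N$.

Let $L=\log(1/\lambda_N)$, and let $k$ be the least integer with $k!\ge\lambda_N^{-2}$. For small $\lambda_N$, Stirling's formula gives $k\le3L/\log L$. Using (5) and $\varepsilon\le\lambda_N$,
$$m_k(\Psi)\ge m_k(\Psi^0)-C\varepsilon\ge\frac{\lambda_N}{\omega_C(\lambda_N)}-C\lambda_N\ge\frac{\lambda_N}{2\omega_C(\lambda_N)}.$$
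By (9), after enlarging $C$, there is an $\varepsilon_0>0$ such that $\eta_N\le\omega_C(\lambda_N)$ whenever $\lambda_N\le\varepsilon_0$. Since $\omega_C(\lambda)=o(\sqrt\lambda)$, decreasing $\varepsilon_0$ ensures (11). Then (12) gives
$$\operatorname{dist}(W_N,W^*+\mathcal N)\le C\bar\Delta+\omega_C(\lambda_N).$$
If $\varepsilon=0$, then $\lambda_N=e^{-\beta N}$. Otherwise $\lambda_N=\varepsilon$ for large $N$. Both claims follow from (13).

(c) Theorem 1 with $h(x)=\Phi(x,u^*(x))$ gives (5) for almost every pair.

Let $\mathcal V$ be the span of the constant $1$ and the entries of $x\mapsto\Sigma(x,u^*(x),\vartheta)$ for all $\vartheta$. It is finite-dimensional because $\Sigma$ is affine in $\vartheta$. Apply Theorem 1 again, to a row $h$ whose entries together with $1$ form a basis of $\mathcal V$. For almost every pair, $m_2(h(x^0))>0$, so no nonconstant member of $\mathcal V$ is constant along $x^0$. Every entry of $\Sigma W$ lies in $\mathcal V$. If these entries vanish along $x^0$, they therefore vanish on $\mathcal X$. ∎

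**Remark 1.** Part (a) covers the setting of [2]. There a second agent obeys $\dot x_1=f_1(x_1,u_1)+d$ with $f_1$ known. The window integrals of $d$ are then known, and one may take $\hat d=d$ and $e=w=0$. A single full rank parameter stack makes the columns of $\Psi$ independent. Uniformly full rank IRL stacks, built from convergent parameter estimates, make some $A_N$ injective. Excitation over a finite interval is thus sufficient.

The final theorem gives limits that apply to every estimator.

**Theorem 4.** *Consider a demonstrator that satisfies Assumption 1 with $d=e\in\mathcal D$.*

*(a) If $\Psi c\in\mathcal D$, then every parameter vector $\theta+sc$ produces the same trajectory under $u^*$ for some disturbance in $\mathcal D$. Separation is therefore necessary for determining $\theta$ from (1). If $c$ is also reward-changing, the data do not determine $W^*$.*

*(b) Let $f^o,\Phi,u^*$ be analytic, let $e$ satisfy (3), and suppose that a reward-changing direction exists. There is a $c_1>0$ such that, for every small $\varepsilon>0$, a second demonstrator produces the same data for all $t\ge0$ under a disturbance $e'+w'$ with $\|e'-e\|_*\le1$ and $|w'|\le\varepsilon$. On one of the two demonstrators, any estimator has*
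$$\limsup_{t\to\infty}|\hat W(t)-W^*|\ge\varepsilon\exp\Big(\frac{c_1L}{\log L}\Big),\qquad L=\log(1/\varepsilon).$$

*Proof.* (a) Use the disturbance $e-s\Psi c$ and, for the last statement, the substitution (4).

(b) Let $c$ be reward-changing. By (3), compactness of $\mathcal K$, and the holomorphic existence theorem, $\Psi c$ is holomorphic and bounded in a neighborhood of $[0,\infty)$ of fixed width. Bernstein's approximation theorem [16, Theorem 8.2] then gives $\rho>1$ and $C_2$ such that, for each $k$, some signal $q$ lies in $\mathcal P_k$ on every window and satisfies $|\Psi c-q|\le C_2\rho^{-k}$. The window integrals of $q$ are uniformly bounded and have degree at most $k$, so $\|q\|_*\le C\sqrt{k!}$.

Take $k=\lfloor L/\log L\rfloor$, so that $k!\le L^k\le1/\varepsilon$, and let $s=\varepsilon\rho^k/C_2$. Define the second demonstrator by (4), with
$$e'=e-sq,\qquad w'=s(q-\Psi c).$$
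Then $\Psi(\theta+sc)+e'+w'=\Psi\theta+e$, so the trajectories coincide. Moreover, $|w'|\le\varepsilon$, and both $s$ and $\|sq\|_*\le C\varepsilon^{1/2}\rho^k$ tend to zero with $\varepsilon$.

An estimator returns the same output for both demonstrators, whose weights differ by $s|W_c|$. Its ultimate error is at least $s|W_c|/2$ for one of them, and any $c_1\in(0,\log\rho)$ gives the claim. ∎

**Remark 2.** For $\mathcal N=\{0\}$ and $\bar\Delta=0$, Theorems 3(b) and 4(b) differ only by the constant and the factor $\log\log L$ in the exponent. If $\Psi^0$ has independent periods, Lemma 1 removes that factor. The lower bound concerns the class $\mathcal D$ and is not claimed for its subclass of exosystem outputs.

**Remark 3.** Suppose that the closed loop and $\Phi(x,u^*(x))$ are linear in $x$, and that $e$ is a bounded exosystem output. Then every $\Psi c$ is also a bounded exosystem output, and Theorem 4(a) applies. Some exceptional parameters in Theorem 3(c) are therefore unavoidable.

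## VII. Examples

### A. Quadratic Drift

Let $\mathcal X$ be bounded and let $\dot x=\Phi(x)\theta+u+d$, where $\Phi$ lists the monomial vector fields of degrees one and two. Take $R=I$ and $V^*=x^TPx$, where $P$ is positive definite with no zero entries. Then $u^*=-Px$, and $Q=|Px|^2-2x^TP\Phi(x)\theta$ is positive definite for an open set of $\theta$. Let $\sigma_V$ list the monomials of degree two, and $\sigma_Q$ those of degrees two and three. Assumption 3 holds and $\bar\Delta=0$.

An element $(P',Q',R')$ of $\mathcal N$ satisfies $P'=R'P$, where $R'$ is diagonal with first entry zero. Symmetry of $P'$ forces $R'=0$, and then $P'=0$ and $Q'=0$. Thus $\mathcal N=\{0\}$, and Theorem 3 bounds the error in $W^*$ itself.

### B. The Demonstrator of [2]

Let $A(y)=\frac\pi2+\arctan5y$, $\phi_1(y)=yA(y)$, and $\phi_2(y)=y^2/(1+25y^2)$. The demonstrator simulated in [2] is
$$\dot x_1=x_2,\qquad\dot x_2=\theta_1\phi_1(x_1)+\theta_2\phi_2(x_1)+\theta_3x_2+3u+d,$$
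with $\theta=[-1;-\frac52;4]$, $Q=x_2^2$, $u^*=-3x_2$, and $V^*=x_1^2A(x_1)+x_2^2$. The features are $\sigma_V=[x_1^2;\,x_1^2\arctan5x_1;\,x_2^2]$ and $\sigma_Q=[x_1^2;x_2^2]$. Assumption 3.3 fails here, but Theorem 1(a) applies with $\theta$ fixed.

**Proposition 1.** *For every scalar $e\in\mathcal D$ and almost every $x_0\in\mathbb R^2$, the pair $(\theta,x_0)$ is regular, and $\mathcal N=\{0\}$.*

*Proof.* Let $\phi=\phi_1+\frac52\phi_2=(y^2A/2)'$. This function is globally Lipschitz, so all solutions exist on $[0,1]$. Take $x_0=[0;1/\mu]$ and $t=\mu\tau$. Then
$$x_1''=-5\mu x_1'+\mu^2\big(e(\mu\tau)-\phi(x_1)\big),\qquad x_1(0)=0,\quad x_1'(0)=1.$$
As $\mu\to0$, $x_1\to\tau$ uniformly near $0$ and along the circle $\gamma$ given by $|\tau-\mathrm i/5|=1/5$. By variation of constants, $x_2/\mu$ differs from $-\int_0^\tau e^{-5\mu(\tau-s)}\phi(x_1(s))\,ds$ by an entire function. The periods of $(\phi_1(x_1),\phi_2(x_1),x_2/\mu)$ therefore converge to those of $(\tau A,\phi_2,-\tau^2A/2)$.

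Put $q=c_1\tau-c_3\tau^2/2$. Integration by parts and the residue theorem give
$$\int_\gamma\chi\,(qA+c_2\phi_2)\,d\tau=-\pi\int_0^{\mathrm i/5}\chi q\,d\tau-\frac{\pi c_2}{125}\chi(\mathrm i/5).$$
Suppose this vanishes for all $\chi$. The choices $\chi=(\tau-\mathrm i/5)\tau^j$ show that $q=0$, and $\chi=1$ then gives $c_2=0$. The periods are thus independent for small $\mu$, and Theorem 1(a) gives (5).

Next let $\psi(y)=y^2\arctan5y$, and consider the four functions
$$2x_1x_2,\qquad\psi'(x_1)x_2,\qquad x_1^2,\qquad x_2^2 .$$
After multiplication by $\mu,\mu,1,\mu^2$, they converge near $\tau=0$ to the independent functions $2\tau,\psi'(\tau),\tau^2,1$. Some $4\times4$ minor of their Taylor coefficients is therefore nonzero for small $\mu$. This minor is analytic in $x_0$, so the four functions are independent for almost every $x_0$.

For such $x_0$, suppose that $\Sigma W=0$ on $[0,1]$. The second row shows that the weight of $x_2^2$ in the value function is zero. The first row is then a combination of the four functions, so $W=0$. ∎

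Hence, for every disturbance in $\mathcal D$ and almost every initial state with a bounded trajectory, the estimates converge exponentially to $W^*$ without the second agent. The direction $c=[0;0;1]$ is reward-changing because $\nabla V^*\Phi c=2Q$. Theorem 4(b) therefore also applies to this demonstrator when $e$ satisfies (3).

## VIII. Conclusion

For generic analytic demonstrators that satisfy Assumptions 1–3, the reward can be learned from one disturbed trajectory without a disturbance model, a second agent, or an excitation hypothesis. An arbitrary residual of size $\varepsilon$ adds at most $\varepsilon^{1-o(1)}$ to the error, and this cannot in general be improved to $O(\varepsilon)$.

The constants depend on the trajectory and may be large, and numerical performance has not been tested. For $\varepsilon=0$, the recorded windows must be retained and processed with increasing precision. When $\mathcal N\ne\{0\}$, definiteness of the estimated cost is not enforced. Output feedback and adaptation to an unknown $\varepsilon$ are left for future work.

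## References

[1] A. Y. Ng and S. Russell, "Algorithms for inverse reinforcement learning," *Proc. ICML*, 2000.

[2] R. Self, M. Abudia, and R. Kamalapurkar, "Online inverse reinforcement learning with unknown disturbances," arXiv:2003.03912, 2020.

[3] R. Self, S. M. N. Mahmud, K. Hareland, and R. Kamalapurkar, "Online inverse reinforcement learning with limited data," arXiv:2008.08972, 2020.

[4] J. Town, Z. Morrison, and R. Kamalapurkar, "Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning," arXiv:2210.16299, 2022.

[5] J. Lin and H.-N. Wu, "Online human behavior learning via dynamic regressor extension and mixing with fixed-time convergence," IEEE, 2025.

[6] Z. Wang, A. Ringh, and H. Zhang, "Consistent inverse optimal control for infinite time-horizon discounted nonlinear systems under noisy observations," arXiv:2602.07874, 2026.

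[7] W. Xue et al., "Data-driven inverse reinforcement learning for expert-learner zero-sum games," arXiv:2301.01997, 2023.

[8] A. Glushchenko and K. Lastochkin, "Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design," arXiv:2604.21384, 2026.

[9] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

[10] S. S. Alaviani, Y. Qu, and G. W. Vogl, "Data-driven learning of unknown nonlinear differential equations using functional analysis," arXiv:2609.04329, 2026.

[11] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, 2019.

[12] G. Wahba, *Spline Models for Observational Data*. SIAM, 1990.

[13] M. Fliess and H. Sira-Ramírez, "An algebraic framework for linear identification," *ESAIM Control Optim. Calc. Var.*, vol. 9, 2003.

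[14] H. Yoshida, "Necessary condition for the existence of algebraic first integrals," *Celestial Mech.*, vol. 31, 1983.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.
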